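# Learning Weight Matrices with Tiny Margins in Factored Memory when Objects Are Random

Claude

*Autonomous unpublished manuscript*

## Abstract

A bilinear similarity $q^\top Wp$ has $mn$ parameters. First-order learners pay a polynomial price in the inverse margin, and the second-order methods that avoid this price keep $m^2n^2$ numbers. Crammer & Chechik (2012) proposed to make do with $mn+m^2+n^2$. We prove that this budget suffices, up to logarithmic factors and at any fixed accuracy $\epsilon$, when the compared objects are drawn at random, independently of the queries. Their distribution is arbitrary and unknown, and the queries are any sequence fixed in advance.

Our improper, polynomial-time online algorithm makes at most $(1+\epsilon)L+\epsilon T+\tilde O(mn/\epsilon^6)$ expected mistakes in $T$ rounds. Here $L$ is the expected hinge loss of any matrix within a given norm bound, which enters only through logarithms. The algorithm also tolerates Massart noise. A second algorithm lets the objects depend on the query, provided their density is bounded relative to a distribution that the learner can sample. For a fixed density bound it uses the same order of memory, with a polynomial additive term.

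## 1. Introduction

Similarity between objects is often learned as an $m\times n$ matrix. Perceptron-like algorithms for this task (Chechik et al., 2009) store only the matrix, but their mistake bounds grow as $1/\gamma^2$ for margin $\gamma$. Cutting-plane methods adapt to the geometry of the data and make $O(mn\log(mn/\gamma))$ mistakes on separable sequences (Maass & Turán, 1994). Like AROW (Crammer et al., 2009), they keep a matrix of order $mn$. Keeping about $mn$ examples in its place still takes order $mn(m+n)$ numbers.

Crammer & Chechik (2012) sought the benefit of second-order information in memory $mn+m^2+n^2$, which is linear in the model size for square matrices. Their factored AROMA algorithm uses a Kronecker product as its covariance, as later did K-FAC (Martens & Grosse, 2015) and Shampoo (Gupta et al., 2018). Their mistake bound involves matrices produced during the run, and it does not remove the polynomial dependence on the margin.

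There are two reasons to doubt that this dependence can be removed in so little memory. First, for the closely related feasibility problem in $\mathbb R^d$, reducing memory polynomially below $d^2$ forces a superpolynomial slowdown (Blanchard, 2024; Yu & Blanchard, 2026).

Second, a Kronecker covariance is inadequate even when queries and objects are independent. Take $W=I_2$, objects $e_1,e_2$, and queries proportional to $(1,\pm\gamma)$ and $(\pm\gamma,1)$. The first two queries get opposite labels with $e_2$, and the last two get opposite labels with $e_1$. In any Euclidean norm on queries, one of these two pairs forms an angle $O(\gamma)$. So every Kronecker preconditioner leaves a margin of $O(\gamma)$.

We show that the factored memory budget nevertheless suffices when objects are random and a fixed excess error rate $\epsilon$ is allowed. The idea is to factor the *stored sample*. About $m$ queries and $n$ objects take $m^2+n^2$ numbers and form a grid of $mn$ pairs. One bit per pair selects a subset of the grid, whose covariance need not be a Kronecker product. Logarithmically many such grids turn out to capture all scales of the problem.

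The resulting mistake bound and memory are both polylogarithmic in $1/\gamma$ (Theorem 1). For $m\asymp n$ and fixed $\epsilon<1/10$, the memory and the additive term of the mistake bound are optimal up to logarithmic factors. Theorem 6 handles bounded dependence between objects and queries, with a larger additive term. We know of no earlier polynomial-time learner for these settings with polylogarithmic dependence on the margin and memory substantially below $mn(m+n)$. Statistical query algorithms have general small-memory simulations (Steinhardt et al., 2016; Feldman, 2017), but these are not computationally efficient.

Several ingredients are borrowed:

- Classifying the confident examples and rescaling the rest is due to Blum et al. (1998). Diakonikolas et al. (2019) used this scheme for Massart noise.
- Landmark features appear in Balcan et al. (2006).
- Our coverage lemma combines the determinant argument of Cesa-Bianchi et al. (2005) with the leave-one-out argument of Cohen et al. (2015).
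- The weight update is Winnow (Littlestone, 1988) in the product form of Cesa-Bianchi et al. (2007), with the inverse-margin weighting of Diakonikolas et al. (2024) and Chandrasekaran et al. (2024).

The new parts are the masked grid representation, its analysis, and the filter of Section 4.2.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_{op}$ is the operator norm, and $[\,\cdot\,]$ is an indicator. Arrays indexed by pairs $(s,j)$ are treated as vectors. We set $\operatorname{sgn}0=1$. The symbol $\tilde O$ hides powers of $H=\ln(mn\kappa RT/\epsilon)$, whose arguments are defined next.

## 2. Problem Setting

On round $t=1,\dots,T$ the learner sees a query $q_t\in\mathbb R^m$ and two candidates, and predicts which candidate is more similar to the query. Only the difference $p_t\in\mathbb R^n$ of the candidates matters, and we call it the *object*. The learner then receives the label $y_t\in\{\pm1\}$. We assume $\|q_t\|,\|p_t\|\le1$, and write $\mathcal M$ for the set of rounds with a mistake.

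The queries are an arbitrary sequence fixed in advance. The pairs $(p_t,y_t)$ are independent across rounds, and $p_t$ has law $\nu_t$. Independent random triplets fit this model by conditioning on their queries.

Before the first round, the learner receives $\tilde O(\kappa n/\epsilon)$ unlabeled draws from a distribution $\nu$ on the unit ball. Here $\kappa\ge1$ is a parameter, and we define
$$\Delta_t=\sup_U\big(\nu_t(U)-\kappa\,\nu(U)\big).$$
Objects are *independent of the queries* if $\nu_t=\nu$ for all $t$. In that case we take $\kappa=1$, and the unlabeled draws can come from extra initial rounds. In general, $\Delta_t=0$ is the smoothness condition of Haghtalab et al. (2021).

The learner knows $T\ge2$, a norm bound $R\ge1$, an accuracy $\epsilon\in(0,\frac12]$ and a noise bound $\eta\in[0,\frac12-\epsilon]$. Put $\beta=1-2\eta\ge2\epsilon$. Fix a matrix $V$ with $\|V\|_{op}\le R$, and let
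$$z_t(p)=q_t^\top Vp,\qquad \ell_t=\max\{0,1-y_tz_t(p_t)\}.$$
We treat two label models together.

- **(H) Arbitrary labels.** Here $\eta=0$, the matrix $V$ is arbitrary, and $L=\mathbb E\sum_t\ell_t$.
- **(M) Massart noise.** Here $|z_t(p_t)|\ge1$ and $\Pr(y_t\ne\operatorname{sgn}z_t(p_t)\mid p_t)\le\eta$ almost surely. We set $L=0$.

Margin $\gamma$ corresponds to $R=1/\gamma$.

Memory is counted in words, each holding one input coordinate or $O(H)$ bits. Within a round we count exact arithmetic operations. The number of scratch registers obeys the same bound as the memory, and their contents are discarded after the round.

## 3. Second-Order Information for Vectors

We need a few facts about the covariance used by AROW. For vectors $b_i$ and $\lambda>0$, let $\Sigma=(\lambda I+\sum_ib_ib_i^\top)^{-1}$. Adding a vector $x$ to the sum gives a matrix $\Sigma'$ with
$$\Sigma'=\Sigma-\frac{\Sigma xx^\top\Sigma}{1+x^\top\Sigma x},\qquad \Sigma'x=\frac{\Sigma x}{1+x^\top\Sigma x},\qquad \frac{\det\Sigma}{\det\Sigma'}=1+x^\top\Sigma x.\tag{1}$$

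A vector of small variance is nearly a short combination of the $b_i$. The coefficients $u_i=b_i^\top\Sigma x$ satisfy $\sum_iu_ib_i=x-\lambda\Sigma x$ and $\|u\|^2+\lambda\|\Sigma x\|^2=x^\top\Sigma x$. Hence
$$x^\top\Sigma x\le1\quad\Longrightarrow\quad\|u\|\le1\ \text{ and }\ \Big\|\sum_iu_ib_i-x\Big\|\le\sqrt\lambda.\tag{2}$$
We apply (2) once to the object, and then to the query separately for each stored object.

## 4. Factoring the Sample

Both algorithms are cascades of $K$ levels, with parameters
$$K=\lceil\log_2RT\rceil+2,\quad \delta=\frac{\epsilon}{8K},\quad N=\Big\lceil\frac{2\kappa n}{\delta}\Big\rceil,\quad \lambda=\frac1{4NR^2T^2},$$
$$Q=\frac{\kappa m}{\delta}\log_2\Big(1+\frac T\lambda\Big),\quad \pi=\frac QT,\quad D=QN,\quad \Gamma=\ln(8NT^3),\quad\theta=\frac{4NT^2}{\alpha}.$$
The step size $\alpha\le\frac12$ is chosen later. We describe one level, omitting its index $k$ when possible.

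**The grid.** The level draws landmarks $a_1,\dots,a_N\sim\nu$ and coins $\xi_1,\dots,\xi_T\in\{0,1\}$ of mean $\pi$, all independently. On round $t$, the earlier levels define a set $A_t$ of objects. These are the objects that they would pass on if paired with $q_t$. Define
$$\Lambda_t(p)=\Big(\lambda I+\sum_{s<t}\xi_s[p\in A_s]\,q_sq_s^\top\Big)^{-1},\qquad G_t=\{p\in A_t:q_t^\top\Lambda_t(p)q_t\le1\},$$
$$\Omega_t=\Big(\lambda I+\sum_j[a_j\in G_t]\,a_ja_j^\top\Big)^{-1},\qquad C_t=\{p\in G_t:p^\top\Omega_tp\le1\}.$$
Unlike in AROMA, the query covariance depends on the object, and the object covariance depends on the query. Objects in $C_t$ are called *covered*.

The features of $p$ form the array $c_t(p)_{sj}=x_{sj}u_j$, for $s\le T$ and $j\le N$, where
$$x_{sj}=[s<t]\,\xi_s\,[a_j\in A_s]\;q_s^\top\Lambda_t(a_j)q_t,\qquad u_j=[a_j\in G_t]\;a_j^\top\Omega_tp.$$
They are linear in $p$. We abbreviate $c_t=c_t(p_t)$.

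**The weights.** The level keeps arrays $w^+,w^-$ of positive integers, initially all ones. Let $v_t\in\mathbb Z^n$ be the coefficient vector of $p\mapsto\langle w^+-w^-,c_t(p)\rangle$, rounded to the nearest integers. Put
$$f_t(p)=v_t^\top p/\theta,\qquad B_t=\{p\in C_t:|f_t(p)|\le1\}.$$
If $p_t\notin C_t$, set $\phi_t=0$. Otherwise, with $f=f_t(p_t)$, set
$$\phi_t=\begin{cases}\delta y_t&k<K,\ |f|\le1,\\[2pt] (y_t-\beta\operatorname{sgn}f)/(2|f|)&k<K,\ |f|>1,\\[2pt] y_t\,[y_t\ne\operatorname{sgn}f]&k=K.\end{cases}\tag{3}$$
Note that $|\phi_t|\le1$. The update is
$$w^\pm_{sj}\leftarrow\big\lceil w^\pm_{sj}\,(1\pm\alpha\phi_tc_{t,sj})\big\rceil.\tag{4}$$

### 4.1. Independent Objects

In the first algorithm, each level passes on all covered objects about which it is undecided.

---

**Algorithm 1: Grid cascade**

**Input parameters:** $T,R,\epsilon,\eta$. Set $\kappa=1$ and $\alpha=\sqrt{\Gamma D/T}$.

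**Initialize:** draw the landmarks of each level, and set all weights to 1.

**For** $t=1,\dots,T$:

- Receive $q_t,p_t$. Let $A_t^1$ be the unit ball, and let $A_t^{k+1}=B_t^k$ for $k<K$.
- Find the last level $k$ with $p_t\in A_t^k$. Predict $\operatorname{sgn}f_t^k(p_t)$ if $p_t\in C_t^k$, and $+1$ otherwise.
- Receive $y_t$, and apply (4) at every level.
- Toss $\xi_t^k$ at every level. If any of these coins is 1, store the round.

---

We use the cascade when $T\ge T_0:=36\Gamma D/(\delta\epsilon)^2$, which ensures $\pi\le1$ and $\alpha\le\frac12$. For smaller $T$ the learner always predicts $+1$.

**Memory and time.** For a stored round $s$ we keep:

- the query $q_s$, its coins and its rows of weights;
- the vectors $v_s^k$ of all levels;
- bits recording which of the $KN$ landmarks lie in each $A_s^k$ and each $G_s^k$.

All other weights remain 1 and are not stored. The weights are at most $8NT^3$ by (7) below, and $\|c_t(p)\|\le\lambda^{-1/2}$ on the unit ball. So all stored integers have $O(H)$ bits.

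If more than $6KQ$ of the coins $\xi_t^k$ equal 1, the learner gives up and predicts $+1$. By Chernoff's bound this has probability at most $2^{-6KQ}\le1/T$. We therefore analyze the algorithm without this cap and add one expected mistake. The memory is $\tilde O(Qm+Nn+QN)$ words.

These data determine the past sets at a new object $p$. Suppose we know which stored rounds $s$ have $p\in A_s^k$. One sweep through the stored rounds builds $\Lambda_s^k(p)$ and decides whether $p\in G_s^k$. The stored bits give $\Omega_s^k$, which decides whether $p\in C_s^k$. Then $v_s^k$ decides whether $p\in A_s^{k+1}$, and we continue to the next level.

We do this for $p_t$. We then evaluate the sets of the current round, level by level, at $p_t$ and at all landmarks. Covariances are rebuilt one at a time and discarded. A round takes $\tilde O(QN(m^2+n^2))$ operations.

**Theorem 1** *Let the queries be fixed in advance, and let $\nu_t=\nu$ for all $t$, where $\nu$ is any distribution on the unit ball. Under (H) or (M), Algorithm 1 satisfies*
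$$\mathbb E|\mathcal M|\le(1+\epsilon)L+(\eta+\epsilon)T+O\big(mnH^6/\epsilon^6\big).$$
*It uses $\tilde O\big((m^2+n^2)/\epsilon+mn/\epsilon^2\big)$ words of memory and $\tilde O\big(mn(m^2+n^2)/\epsilon^2\big)$ operations per round.*

No condition number appears, and $R$ enters only through $H$. For independent, identically distributed triplets, the state at a uniformly random round is a predictor with expected error $\mathbb E|\mathcal M|/T$. So the theorem also gives a one-pass batch learner that needs $\tilde O(mn)$ examples at fixed accuracy.

The proof tracks how much of the comparator's score reaches a level, and how much the level leaves undecided:
$$Z=\mathbb E\sum_t\int_{A_t}|z_t|\,d\nu,\qquad Y=\mathbb E\sum_t[p_t\in B_t]\,|z_t(p_t)|.$$
We show that each level halves $Z$, up to a multiple of $L+1$. Since $Z_1\le RT$, logarithmically many levels suffice.

The following lemmas serve both algorithms. They use two independence properties.

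- No level influences an earlier one. So the sets $A_1,\dots,A_T$ and the data are jointly independent of the level's own randomness. In particular, $G_t$ is independent of the level's landmarks.
- The pair $(p_t,y_t)$ is independent of the learner's randomness together with all sets and functions defined above for rounds up to $t$.

**Lemma 2** *Every level satisfies $\kappa\,\mathbb E\sum_t\nu(A_t\setminus C_t)\le2\delta T$.*

**Proof:** Fix $p$ and condition on the sets $A_t$. The event $p\in A_t\setminus G_t$ depends only on the coins before round $t$. If it occurs and $\xi_t=1$, then $\det\Lambda_t(p)^{-1}$ more than doubles, by (1). This determinant stays between $\lambda^m$ and $(\lambda+T)^m$. So the expected number of rounds with $p\in A_t\setminus G_t$ is at most
$$\pi^{-1}m\log_2(1+T/\lambda)=\delta T/\kappa.$$
Integrating over $p$ bounds $\mathbb E\sum_t\nu(A_t\setminus G_t)$.

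Next condition on $G_t$, draw another point $a_0\sim\nu$, and put
$$\Sigma=\Big(\lambda I+\sum_{l=0}^N[a_l\in G_t]\,a_la_l^\top\Big)^{-1},\qquad h_l=[a_l\in G_t]\,a_l^\top\Sigma a_l.\tag{5}$$
The $h_l$ are identically distributed, and their sum is at most $n$. By (1), $a_0\in G_t\setminus C_t$ implies $h_0>\frac12$. Thus $\mathbb E\,\nu(G_t\setminus C_t)\le2n/(N+1)\le\delta/\kappa$. ■

On the features, the role of $V$ is played by its table of scores on the masked grid,
$$S_{sj}=\xi_s\,[a_j\in A_s]\;z_s(a_j).$$
The learner does not know this table. We control it only in $\ell_1$, so we must show that the features do not concentrate on its large entries. This is measured by
$$F=\mathbb E\sum_t[p_t\in C_t]\sum_{s,j}|S_{sj}|\,c_{t,sj}^2.$$

**Lemma 3** *For every $p\in C_t$,*
$$\|c_t(p)\|\le1\qquad\text{and}\qquad|\langle S,c_t(p)\rangle-z_t(p)|\le1/T.\tag{6}$$
*Moreover, $\mathbb E\|S\|_1=DZ/T$ and $F\le DZ$. If $\nu_t=\nu$ for all $t$, then $F\le2Z$.*

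**Proof:** By (2), $\|u\|\le1$, and $\sum_ju_ja_j$ is within $\sqrt\lambda$ of $p$. Likewise, whenever $a_j\in G_t$, we have $\sum_sx_{sj}^2\le1$, and $\sum_sx_{sj}q_s$ is within $\sqrt\lambda$ of $q_t$. This gives $\|c_t(p)\|\le1$. It also shows that
$$\langle S,c_t(p)\rangle=\sum_ju_j\Big(\sum_sx_{sj}q_s\Big)^{\!\top}Va_j$$
differs from $z_t(p)$ by at most $R\sqrt\lambda\,(\|u\|_1+1)\le2R\sqrt{N\lambda}=1/T$.

Independence gives $\mathbb E\|S\|_1=\pi NZ=DZ/T$. Since $c_{t,sj}^2\le1$ on covered rounds, $F\le DZ$.

Now suppose $\nu_t=\nu$. We average first over objects and then over coins.

*Objects.* Fix $t$ and $j$. Condition on $A_1,\dots,A_t$, the coins and $a_j$, and assume $a_j\in G_t$. This fixes $S_{sj}$ and $x_{sj}$ for all $s<t$. Use (5) with $a_0=p_t$. If $p_t\in C_t$, then (1) gives $u_j^2\le4(a_j^\top\Sigma a_0)^2$. Also,
$$\sum_{0\le l\le N,\ l\ne j}[a_l\in G_t]\,(a_j^\top\Sigma a_l)^2\le h_j-h_j^2\le\tfrac14.$$
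The $N$ terms on the left are identically distributed. So the conditional mean of $[p_t\in C_t]\,u_j^2$ is at most $1/N$. It follows that
$$F\le\frac1N\sum_{s,j}\mathbb E\Big([a_j\in A_s]\,|z_s(a_j)|\;\xi_s\sum_{t>s}X_t\Big),\qquad X_t=[a_j\in G_t]\,\big(q_s^\top\Lambda_t(a_j)q_t\big)^2.$$

*Coins.* Fix $s$ and $j$. Condition on all the sets $A_t$ and on $a_j$, and assume $a_j\in A_s$. By (1), the quantity $q_s^\top\Lambda_t(a_j)q_s$ decreases by at least $\xi_tX_t/2$ on round $t$. If $\xi_s=1$, it is at most 1 after round $s$. Hence $\xi_s\sum_{t>s}\xi_tX_t\le2\xi_s$.

For $t>s$, the coin $\xi_t$ is independent of $\xi_sX_t$. Taking means and dividing by $\pi$ shows that $\xi_s\sum_{t>s}X_t$ has conditional mean at most 2. Substituting above gives $F\le2Z$. ■

**Lemma 4** *Let $\rho$ satisfy $\frac{\Gamma D}{\alpha T}Z+\alpha F\le\rho Z$.*

*(a) Suppose a level $k<K$ has $d_k$ rounds with $p_t\in C_t\setminus B_t$. It errs on at most $\eta d_k+\delta T+1$ of them.*

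*(b) A level $k<K$ satisfies $\delta\beta Y\le\rho Z+L+1$.*

*(c) Under (H), level $K$ makes at most $L+\rho Z+1$ expected mistakes on the rounds it covers.*

**Proof:** Let $\Phi$ be the sum of all $2NT$ weights. Before rounding, (4) changes $\Phi$ by $\alpha\phi_t\langle w^+-w^-,c_t\rangle$, which is at most $\alpha\theta\phi_tf_t(p_t)+N$. Rounding adds at most $2NT$. So after any number of rounds,
$$0<\Phi\le4NT^2\Big(1+\sum_t\phi_tf_t(p_t)\Big)\le8NT^3,\tag{7}$$
where the last step uses $\phi_tf_t(p_t)\le1$ in each case of (3).

For $k<K$, the product $\phi_tf_t(p_t)$ is at most $\delta$ when $p_t\in B_t$. When $p_t\in C_t\setminus B_t$, it equals $\eta-[y_t\ne\operatorname{sgn}f_t(p_t)]$. By (7) these products sum to at least $-1$, which proves (a).

Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, the final weights satisfy
$$\Gamma\ge\ln w_{sj}^\pm\ge\pm\alpha\sum_t\phi_tc_{t,sj}-\alpha^2\sum_t\phi_t^2c_{t,sj}^2.$$
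Choose the sign of $S_{sj}$, multiply by $|S_{sj}|/\alpha$, and sum over $s,j$. With Lemma 3 this gives
$$\mathbb E\sum_t\phi_tz_t(p_t)\le\frac\Gamma\alpha\,\mathbb E\|S\|_1+\alpha F+1\le\rho Z+1.\tag{8}$$

It remains to bound the left side from below. Write $z=z_t(p_t)$, and first let $k<K$.

Under (H), we have $y_tz\ge|z|-2\ell_t$ and $y_tz\ge-\ell_t$. When $p_t\in B_t$, the first inequality gives $\phi_tz\ge\delta|z|-\ell_t$. On all other rounds, $\phi_t$ is $y_t$ times a number in $[0,1]$, so $\phi_tz\ge-\ell_t$.

Under (M), we have $\mathbb E(y_t\mid p_t)\,z\ge\beta|z|$. Given $p_t$ and the state, the mean of $\phi_tz$ is therefore at least $\delta\beta|z|$ when $p_t\in B_t$, and is nonnegative otherwise.

In both models, (8) gives (b). At level $K$, we have $\phi_tz\ge1-\ell_t$ on covered mistakes and $\phi_t=0$ otherwise. So (8) gives (c). ■

Say that a level $k<K$ *drops* round $t$ if $p_t\in B_t^k\setminus A_t^{k+1}$. Algorithm 1 drops nothing.

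**Lemma 5** *Suppose that $A_t^{k+1}\subseteq B_t^k$ always, that $T\ge4/(\delta\epsilon^2)$, and that one value $\rho$ meets the condition of Lemma 4 at all levels. Let $b\ge1$ satisfy $\rho b\le\epsilon/(2\beta)$. Suppose that each level $k<K$ drops at most $\delta T$ rounds in expectation, and that*
$$Z_{k+1}\le Z_k/2+b(L+1).\tag{9}$$
*Then, even with two more expected mistakes for giving up,*
$$\mathbb E|\mathcal M|\le(1+\epsilon)L+(\eta+\epsilon)T+\sum_t\Delta_t.$$

**Proof:** By (9) and $Z_1\le RT$, both $Z_{K-1}$ and $Z_K$ are at most $1+2b(L+1)$. Also $\rho\le\rho b\le\frac14$. We divide the rounds according to how they leave the cascade.

*Covered at level $K$.* Under (H) we have $\beta=1$, and Lemma 4(c) bounds the expected mistakes by
$$L+\rho+2\rho b(L+1)+1\le(1+\epsilon)L+2.$$
Under (M), every round that reaches level $K$ has $p_t\in B_t^{K-1}$ and $|z_t(p_t)|\ge1$. By Lemma 4(b), the expected number of such rounds is at most
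$$Y_{K-1}\le\frac{\rho(1+2b)+1}{\delta\beta}\le\frac1{\delta\epsilon}.$$
In either model these rounds contribute at most $(1+\epsilon)L+1/(\delta\epsilon)$.

*Decided at an earlier level.* Since $\sum_kd_k\le T$, Lemma 4(a) gives at most $\eta T+K\delta T+K$ mistakes.

*Uncovered.* The set $\bigcup_k(A_t^k\setminus C_t^k)$ is independent of $p_t$. By the definition of $\Delta_t$ and Lemma 2, the expected number of rounds on which it contains $p_t$ is at most $2K\delta T+\sum_t\Delta_t$.

*Dropped.* There are at most $K\delta T$ such rounds in expectation.

Finally, $4K\delta T=\epsilon T/2$, and $K+2+1/(\delta\epsilon)\le2/(\delta\epsilon)\le\epsilon T/2$. ■

**Proof:** (of Theorem 1) We have $K,\Gamma=O(H)$, $N=O(nH/\epsilon)$ and $Q=O(mH^2/\epsilon)$. This gives the resource bounds, and also $T_0=O(mnH^6/\epsilon^6)$. If $T<T_0$, the mistake bound is trivial.

Otherwise, $F\le2Z$ lets us take $\rho=3\alpha\le\delta\epsilon/2$. Put $b=1/(\delta\beta)$, so that $\rho b\le\epsilon/(2\beta)\le\frac14$. Since $p_t\sim\nu$ is independent of $B_t^k=A_t^{k+1}$, we have $Z_{k+1}=Y_k$. Lemma 4(b) now gives (9), and Lemma 5 applies with $\Delta_t=0$. ■

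### 4.2. Dependent Objects

Triplets are often sampled by class. Suppose there are $C\ge2$ equally likely classes. One candidate comes from the class of the query and one from the other classes, in random order. Relative to two independent candidates, the density of such a pair is at most $C^2/(2(C-1))\le C$. Thus $\Delta_t=0$ for $\kappa=C$.

Under dependence, the identity $Z_{k+1}=Y_k$ fails. A level may pass on grid pairs that never occur in the data and have huge scores. Such pairs have no labels, so we remove them with a random probe.

Put $\sigma=1/(12D)$ and $J=144D^3/\delta$. Each level draws an array $g$ whose entries are independent standard Gaussians in the rows with $\xi_s=1$, and zero elsewhere. It also tosses independent coins $\zeta_t$ of mean $J/T$. The probe follows Kaczmarz-type updates:
$$r_1=g,\qquad r_{t+1}=P_tr_t,\qquad P_t=I-\chi_t\,c_tc_t^\top,\qquad \chi_t=\zeta_t\,[p_t\in B_t].\tag{10}$$
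The probe becomes nearly orthogonal to the features of real undecided examples. The level passes on only those objects whose features share this property.

By (6), each $P_t$ is a contraction, so rounding errors in $r_t$ only add up. A row of $g$ is drawn when its round is stored. If an entry exceeds $NT$ in absolute value, the learner gives up, which has probability at most $1/T$. It can therefore keep the probe to $O(H)$ bits per entry, and form a vector $v_t'$ with $O(H)$-bit entries such that
$$|v_t'^\top p-\langle r_t,c_t(p)\rangle|\le\sigma\qquad\text{for all }p\in C_t.$$

---

**Algorithm 2: Filtered cascade**

**Input parameters:** $T,R,\epsilon,\eta,\kappa$. Set $\alpha=\sqrt{\Gamma/T}$.

Run the steps of Algorithm 1 with three changes:

- Use $A_t^{k+1}=\{p\in B_t^k:|v_t'^\top p|\le2\sigma\}$, with the vector $v_t'$ of level $k$.
- Update the probe of every level by (10).
- Keep the vectors $v_t'$ along with each stored round.

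---

We use this cascade when $T\ge T_1:=\Gamma\,(12DJ/(\delta\epsilon))^2$, and otherwise predict $+1$. Memory and time are counted as before.

**Theorem 6** *Let the queries be fixed in advance, let the laws $\nu_t$ be arbitrary and unknown, and let the learner have unlabeled draws from $\nu$. Under (H) or (M), Algorithm 2 satisfies*
$$\mathbb E|\mathcal M|\le(1+\epsilon)L+(\eta+\epsilon)T+\sum_t\Delta_t+\operatorname{poly}\big(m,n,\kappa,1/\epsilon,\log RT\big).$$
*Its memory and time are those of Theorem 1, with $\epsilon$ replaced by $\epsilon/\kappa$.*

For fixed $\kappa$ and $\epsilon$, the polynomial is $\tilde O((mn)^8)$. The dependence on the margin remains polylogarithmic. The proof needs one more lemma.

**Lemma 7** *Each level $k<K$ of Algorithm 2 drops at most $\delta T$ rounds in expectation, and*
$$Z_{k+1}\le Z_k/4+J(Y_k+1)+1.$$

**Proof:** By (6) and (10), $\|r_{t+1}\|^2\le\|r_t\|^2-\chi_t\langle r_t,c_t\rangle^2$. Hence
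$$\mathbb E\sum_t\chi_t\langle r_t,c_t\rangle^2\le\mathbb E\|g\|^2=D.$$
A dropped round has $p_t\in B_t$ and $|\langle r_t,c_t\rangle|>\sigma$, and this event is independent of $\zeta_t$. So the expected number of dropped rounds is at most $TD/(J\sigma^2)=\delta T$.

For the second claim, write $\Pi_t=P_{t-1}\cdots P_1$, so that $r_t=\Pi_tg$. Fix $p\in B_t$ and put $c=c_t(p)$. Telescoping gives
$$c=\Pi_t^\top c+\sum_{s<t}\chi_s\,\langle c_s,P_{s+1}\cdots P_{t-1}c\rangle\,c_s.$$
When $\chi_s=1$, the inner product is at most 1 in absolute value. Taking the inner product with $S$ and using (6),
$$|z_t(p)|\le\frac1T+\|S\|_1\,\|\Pi_t^\top c\|+\sum_s\chi_s\Big(|z_s(p_s)|+\frac1T\Big).\tag{11}$$

Condition on the data, the earlier levels, and this level's landmarks and coins. This fixes $B_t$ and both sides of (11), while the nonzero entries of $g$ remain independent Gaussians. The array $\Pi_t^\top c$ is supported on rows with $\xi_s=1$. So $\langle r_t,c\rangle$ is a centered Gaussian with standard deviation $\|\Pi_t^\top c\|$. The event $p\in A_t^{k+1}$ requires $|\langle r_t,c\rangle|\le3\sigma$, and therefore
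$$\|\Pi_t^\top c\|\cdot\Pr\big(p\in A_t^{k+1}\big)\le3\sigma.$$

Multiply (11) by this probability, integrate over $p\in B_t$ with respect to $\nu$, sum over $t$, and take expectations. We obtain
$$Z_{k+1}\le1+3\sigma T\,\mathbb E\|S\|_1+T\cdot\frac JT\,(Y_k+1).$$
By Lemma 3, the middle term equals $3\sigma DZ_k=Z_k/4$. ■

**Proof:** (of Theorem 6) The threshold $T_1$ is bounded by a polynomial of the stated form, so assume $T\ge T_1$. Since $F\le DZ$, we may take
$$\rho=2D\sqrt{\Gamma/T}\le\frac{\delta\epsilon}{6J}.$$
Put $b=3J/(\delta\beta)$, so that $\rho b\le\epsilon/(2\beta)$. Lemmas 7 and 4(b) give
$$Z_{k+1}\le\Big(\frac14+\frac{J\rho}{\delta\beta}\Big)Z_k+\frac{J(L+1)}{\delta\beta}+J+1\le\frac{Z_k}2+b(L+1).$$
Lemma 5 completes the proof. ■

## 5. Optimality and Limits

A standard argument shows that the terms of order $mn$ in Theorem 1 are necessary. Let $V$ have independent uniform $\pm1$ entries, and take $R=\sqrt{mn}$. Let $q_t$ and $p_t$ be independent uniform basis vectors, with $y_t=q_t^\top Vp_t$.

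Before round $t$, a learner with $M$ bits holds at most $\min\{M,t-1\}$ bits of information about $V$. While this is at most $mn/2$, the entries of $V$ have average conditional entropy at least $\frac12$. By Fano's inequality, the learner then errs with probability at least $\frac1{10}$. So for fixed $\epsilon<\frac1{10}$, both the memory and the additive term must be $\Omega(mn)$.

The results have several limits. The predictor is a cascade and not a single matrix. The queries may not adapt to the learner's randomness. For square matrices the time per round is $\tilde O(n^4)$ at fixed $\epsilon$ and $\kappa$, as with a full covariance, so the saving is in memory only. We have not optimized the powers of $H$ and $1/\epsilon$, and we report no experiments.

## 6. Summary

When objects are random and independent of the queries, the memory budget of a factored covariance suffices, up to logarithmic factors, to learn a bilinear similarity to any fixed accuracy. The margin enters only through logarithms, and the number of examples is nearly linear in the number of parameters. The same order of memory suffices under bounded dependence, with polynomially many examples. It remains open whether the dependent case admits a near-linear additive term, and whether the time per round can also be made near-linear.
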